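\documentclass{article}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\tP}{\widetilde{P}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}

\title{Tight Generalization Bounds for Every Learning Algorithm:\\ The Square-Root Threshold}
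\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generalization bound is tight if it is computed from the training set and is close to the population risk under every data distribution. On a domain with $d$ points, uniform convergence supplies such a bound for every learning algorithm once the sample size $n$ is of order $d$, while some algorithms are known to have none when $n\le c\sqrt d$. Between these scales, existing positive results restrict the algorithm, usually through stability.
In this paper, we close the gap. For every fixed accuracy and confidence, $O(\sqrt d)$ samples suffice to estimate the risk of an arbitrary algorithm from its own training set, with no data held out. At small fixed accuracy and for $2\sqrt d\le n\le d/6$, the optimal failure probability is of order $\sqrt d/n$, up to a factor $\log^2(n/\sqrt d)$.
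The proof moves the stability requirement from the algorithm to the Bayesian posterior mean, and then verifies it for every prior by duplicating a sample and truncating the large probabilities.
We also show that the threshold drops from $\Theta(\sqrt d)$ to $\Theta(\log^2 d)$ when the sample size is Poisson. Our estimators are obtained by minimax duality, and we make no claim of computational efficiency.
\end{abstract}

\section{Introduction}

A trained model is usually reported together with an estimate of its performance on new data. Let $P$ be an unknown distribution on a domain $\cZ$ with $d$ points, and let $f(a;z)\in[0,1]$ be the loss of a model $a$ on an example $z$. The population risk of $a$ is
\begin{equation}\label{eq:pop}
F_P(a)=\sum_{z\in\cZ}P(z)f(a;z).
\end{equation}
A learning algorithm $A$ receives a sample $S=(Z_1,\dots,Z_n)$ drawn i.i.d.\ from $P$ and returns a model $A(S)$. We want to estimate $F_P(A(S))$ from the same sample. The obvious candidate is the training error
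\begin{equation}\label{eq:emp}
F_S(A(S))=\frac1n\sum_{i=1}^n f(A(S);Z_i),
\end{equation}
but any function $\hF(S)$ is allowed. If $\hF(S)$ has error at most $\epsilon$, then $\hF(S)+\epsilon$ is a valid generalization bound that is loose by at most $2\epsilon$. A validation set does not solve this problem, because it evaluates a model trained on fewer examples, which may be unrelated to $A(S)$.

There are two classical routes to such an estimate. Uniform convergence \citep{vapnik1971} shows that \eqref{eq:emp} has mean squared error $O(d/n)$ for every algorithm, which is informative only when $n\gg d$. Algorithmic stability justifies the leave-one-out estimate on domains of any size \citep{rogers1978,devroye1979,bousquet2002}, provided that one example has little influence on the output.

Neither route covers unstable algorithms in the overparameterized regime $n\ll d$. \citet{gastpar2024a} showed that bounds depending only on the sample and the learned model cannot be uniformly tight in this regime. Bounds that may also depend on the algorithm are harder to rule out. \citet{gastpar2024b} proved that every hypothesis class of large VC dimension $D$ admits algorithms with no tight bound of any kind when $n\le\sqrt D/10$. For the class of all classifiers on $D$ inputs, where $d=2D$, this leaves the range
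\[
\sqrt d\ll n\ll d
\]
undecided. Almost all of the domain is unobserved in this range, and the algorithm may behave arbitrarily on the unobserved part. One might therefore expect the impossibility to persist until $n$ is of order $d$.

In this paper, we show that it stops at order $\sqrt d$. Table~\ref{tab:main} places our bounds next to the earlier ones. Our contributions are the following.
\begin{itemize}
\item We introduce posterior stability, a property of the sampling model that does not involve the algorithm. We prove that it gives every algorithm a tight generalization bound.
\item For a fixed sample size, we establish posterior stability on every finite domain and obtain the threshold $\Theta(\sqrt d)$, with no logarithmic loss. We also determine the failure probability at fixed accuracy up to logarithmic factors, and we improve the mean squared error from $O(d/n)$ to $O(d^{3/4}/n)$ when $n\ge d$. To our knowledge, no guarantee with $o(d)$ samples was previously available for arbitrary algorithms.
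\item For a Poisson sample size, we show that the threshold is $\Theta(\log^2 d)$. Thus $O(b^2)$ examples of $b$ bits each suffice, whatever the size of the model.
\end{itemize}

\begin{table}[t]
\centering
\caption{Mean squared error of estimating the population risk of a worst-case algorithm from its training set, uniformly over all distributions on $d$ points. We write $\rho=\sqrt d/n$.}
\label{tab:main}
\vspace{4pt}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}cccc@{}}
\toprule
Sample size & Bound & Range & Reference\\
\midrule
Fixed & $O(d/n)$ & all $n$ & uniform convergence\\
 & $\Omega(1)$ & $n\le c\sqrt d$ & \citet{gastpar2024b}\\
 & $O\big(\sqrt{\rho\log(1/\rho)}\,\big)$ & $n\ge2\sqrt d$ & \textbf{Theorem~\ref{thm:fixed}}\\
 & $O(d^{3/4}/n)$ & $n\ge d$ & \textbf{Theorem~\ref{thm:further}}\\
 & $\Omega(\min\{1,\rho\})$ & $n\le d/6$ & \textbf{Theorem~\ref{thm:lower}}\\
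\midrule
Poisson with mean $n$ & $O\big(n^{-1/4}\sqrt{\log d}\,\big)$ & all $n$ & \textbf{Theorem~\ref{thm:poisson}}\\
 & $\Omega(1)$ & $n\le(\log d)^2/64$ & \textbf{Theorem~\ref{thm:poisson}}\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:fixed} develops the framework and proves the upper and lower bounds for a fixed sample size. Section~\ref{sec:random} treats random sample sizes, and Section~\ref{sec:conclusion} states what remains open.

\section{Related Work}\label{sec:related}

This section covers positive results on risk estimation, known obstructions, and the information-theoretic tools on which we build.

\subsection{Risk Estimation from the Training Set}

\citet{rogers1978} and \citet{devroye1979} gave distribution-free guarantees for the leave-one-out estimate of local rules. \citet{kearns1999} and \citet{bousquet2002} related its accuracy to general notions of stability. \citet{bates2024} examined which risk cross-validation estimates, and \citet{nachum2025} proved lower bounds on its mean squared error.

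For a binary loss, our target is the probability of a data-dependent set. The classical instance is the missing mass \citep{good1953}, which \citet{maurer2022} studied in metric spaces. \citet{feldman2026} recently analyzed leave-one-out estimation for general data-dependent sets, in terms of the mass that changes when one example is deleted. These guarantees use the structure or stability of the map from samples to sets. Our upper bounds hold for every such map, at the price of a dependence on the domain size.

\subsection{Limits of Generalization Bounds}

\citet{nagarajan2019} exhibited learning problems where uniform convergence cannot explain generalization, and \citet{jiang2020} compared many generalization measures empirically. \citet{gastpar2024a} formalized tightness through estimability of the risk. The closest work to ours is \citet{gastpar2024b}. Besides the impossibility theorem above, they showed that sufficiently stable algorithms are estimable, and they characterized estimability on average over a given prior by the conditional variance of the risk. We bound this variance for all priors and all algorithms.

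\citet{elder2016} used error-correcting codes to construct posteriors that remain uncertain about a data-dependent query, and our lower bounds use the same mechanism. \citet{luo2024} proved limits for black-box tests of the expected performance of an algorithm. Our target is the risk of the fitted model, and our estimator has a full description of the algorithm.

\subsection{The Information in One Additional Sample}

\citet{lecam1974} studied how much additional observations improve a statistical experiment. \citet{axelrod2020} showed that $n$ samples from a distribution on $d$ points can be turned into $n+\Theta(n/\sqrt d)$ samples of approximately the correct joint law by repeating some of them. \citet{axelrod2024} developed a general theory of this sample amplification. Lemma~\ref{lem:dup} is a weighted, one-step version of the repetition argument.

The pinning lemma \citep{montanari2008,raghavendra2012} states that conditioning on a random number of observations makes the remaining correlations small on average. Proposition~\ref{prop:random} is the same telescoping argument. It gives no bound at a prescribed sample size, which is the difficulty addressed in Section~\ref{sec:fixed}.

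\section{Risk Estimation for Fixed Sample Size}\label{sec:fixed}

This section first reduces risk estimation to a stability property of posterior means. We then verify the property on finite domains and prove a lower bound with the same threshold.

\subsection{The Problem Setting}

Let $|\cZ|=d\ge2$, let $\Delta_d$ be the set of all distributions on $\cZ$, and let $\cP\subseteq\Delta_d$. Given $P\in\cP$, the examples $Z_1,Z_2,\dots$ are i.i.d.\ with law $P$, and $Z^t=(Z_1,\dots,Z_t)$. The training set is $S=Z^N$, where $N$ has a known law and is independent of everything else. The applications in this section take $N=n$.

An algorithm $A$ is any map from finite sequences of examples to models. An estimator $\hF$ is any map from such sequences to $[0,1]$. Logarithms are natural, and $H$, $I$, $\KL$ and $\TV$ denote entropy, mutual information, relative entropy and total variation distance. For a random variable $X$, we write $\|X\|_s=(\E|X|^s)^{1/s}$. The letter $C$ denotes a universal constant.

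\begin{definition}\label{def:error}
For $\epsilon\in(0,1]$, the minimax mean squared error and the minimax failure probability are
\begin{align*}
\cE(\cP,N)&=\sup_{A,f}\,\inf_{\hF}\,\sup_{P\in\cP}\E\big[(\hF(S)-F_P(A(S)))^2\big],\\
\cE_\epsilon(\cP,N)&=\sup_{A,f}\,\inf_{\hF}\,\sup_{P\in\cP}\Prob\big(|\hF(S)-F_P(A(S))|\ge\epsilon\big),
\end{align*}
where the outer supremum is over all algorithms and all losses with values in $[0,1]$.
\end{definition}

\begin{remark}
The estimator may depend on $A$ and $f$, but a single estimator must work for all $P\in\cP$. The algorithm need not be symmetric in the examples. For a randomized algorithm, our upper bounds apply to each value of the seed, provided the estimator is given the seed.
\end{remark}

Although the guarantees are worst-case, their proofs use priors. When $P$ is drawn from a prior, we write $\hP_t=\E[P\mid Z^t]$ for the posterior mean after $t$ examples.

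\begin{definition}[Posterior stability]\label{def:stable}
The pair $(\cP,N)$ is $\gamma$-posterior stable if, for every finitely supported prior on $\cP$ and every integer $k\ge1$,
\[
\E\big[\TV(\hP_{N+k},\hP_N)^2\big]\le k\gamma .
\]
\end{definition}

\subsection{Estimation Error under Posterior Stability}

A Bayesian with $k$ additional examples could use them as a test set for $A(S)$. Under posterior stability, these examples would barely change the Bayesian's estimate, so the estimate must already be accurate without them. Minimax duality then removes the prior.

\begin{theorem}\label{thm:framework}
Suppose that $(\cP,N)$ is $\gamma$-posterior stable with $\gamma\in(0,1]$. Then for every $\epsilon\in(0,1]$,
\[
\cE(\cP,N)\le2\sqrt\gamma
\qquad\text{and}\qquad
\cE_\epsilon(\cP,N)\le\frac{40\,\gamma\log(e/\gamma)}{\epsilon^4}.
\]
\end{theorem}

\begin{proof}
Fix $A$ and $f$. The proof has three steps.

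\medskip\noindent\textbf{Step 1: Reduce to a prior.}
Let $\phi:\mathbb R\to\mathbb R$ be convex. The estimators form a countable product of copies of $[0,1]$, which is compact, convex and metrizable. The quantity $\E\phi(\hF(S)-F_P(A(S)))$ is convex in $\hF$, continuous in $\hF$ by dominated convergence, and affine in the prior. The minimax theorem of \citet{fan1953} allows the minimum and supremum of a convex--concave function to be exchanged when it is lower semicontinuous in the minimizing variable and this variable ranges over a compact set. Hence
\begin{equation}\label{eq:minimax}
\min_{\hF}\sup_{P\in\cP}\E\,\phi\big(\hF(S)-F_P(A(S))\big)
=\sup_{\Pi}\min_{\hF}\E_{P\sim\Pi}\E\,\phi\big(\hF(S)-F_P(A(S))\big),
\end{equation}
where $\Pi$ ranges over the finitely supported priors on $\cP$.

Fix such a prior, and put $\cG_k=\sigma(N,Z^{N+k})$. Define
\[
u=f(A(S);\cdot),\qquad \theta=F_P(A(S)),\qquad
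\theta_k=\E[\theta\mid\cG_k]=\sum_z\hP_{N+k}(z)u(z).
\]
The model is $A(S)$ for every $k$, and $\theta_0$ is a function of $S$. Since $0\le u\le1$, posterior stability gives
\begin{equation}\label{eq:move}
\E(\theta_k-\theta_0)^2\le k\gamma .
\end{equation}

\medskip\noindent\textbf{Step 2: Bound the mean squared error.}
Let $\bar u=\frac1k\sum_{j=1}^k u(Z_{N+j})$. Given $(P,S)$, this is an average of $k$ independent $[0,1]$-valued variables with mean $\theta$. It is $\cG_k$-measurable, so $\E(\theta-\theta_k)^2\le\E(\theta-\bar u)^2\le1/(4k)$. Orthogonality and \eqref{eq:move} give
\[
\E(\theta-\theta_0)^2=\E(\theta-\theta_k)^2+\E(\theta_k-\theta_0)^2\le\frac1{4k}+k\gamma .
\]
With $k=\lceil1/(2\sqrt\gamma)\rceil$, the right side is at most $\sqrt\gamma+\gamma\le2\sqrt\gamma$. The first claim follows from \eqref{eq:minimax} with $\phi(x)=x^2$.

\medskip\noindent\textbf{Step 3: Bound the failure probability.}
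Let $\xi=\theta-\bar u$. Hoeffding's lemma gives $\E e^{s\xi}\le e^{s^2/(8k)}$ for all real $s$. Since $\theta-\theta_k=\xi-\E[\xi\mid\cG_k]$, the Cauchy--Schwarz and Jensen inequalities give
\[
\E e^{s(\theta-\theta_k)}\le\big(\E e^{2s\xi}\,\E e^{-2s\xi}\big)^{1/2}\le e^{s^2/(2k)} .
\]
Take $\phi(x)=(|x|-\epsilon/2)_+^2$ and $k=\lceil8\epsilon^{-2}\log(e/\gamma)\rceil$. Then
\[
\E\phi(\theta_0-\theta)\le\Prob(|\theta-\theta_k|>\epsilon/2)+\E(\theta_k-\theta_0)^2
\le2e^{-k\epsilon^2/8}+k\gamma\le\frac{10\,\gamma\log(e/\gamma)}{\epsilon^2}.
\]
We have $\phi(x)\ge\epsilon^2/4$ whenever $|x|\ge\epsilon$, so \eqref{eq:minimax} and Markov's inequality prove the second claim.
\end{proof}

\subsection{Applications to Finite Domains}

We verify posterior stability by showing that an additional example can be imitated without new data. A function of a tuple is called symmetric if it is invariant under permutations of the entries.

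\begin{lemma}\label{lem:dup}
Fix $P\in\Delta_d$ and $t\ge1$. Let $w:\cZ\to[0,\infty)$ satisfy $\E w(Z_1)=1$, and put $v=\Var(w(Z_1))$. For all symmetric $\Phi:\cZ^t\to\mathbb R$ and $\Psi:\cZ^{t+1}\to\mathbb R$,
\begin{align}
\big|\E[w(Z_1)\Phi(Z^t)]-\E\Phi(Z^t)\big|&\le\sqrt{v/t}\;\|\Phi(Z^t)\|_2,\label{eq:tilt}\\
\big|\E[w(Z_1)\Psi(Z^t,Z_1)]-\E\Psi(Z^{t+1})\big|&\le\Big(\frac{4v}t+\frac2{t^2}\sum_zw(z)^2\Big)^{1/2}\|\Psi(Z^{t+1})\|_2.\label{eq:dup}
\end{align}
For $w\equiv1$, the coefficient on the right side of \eqref{eq:dup} is $\sqrt{2d}/t$.
\end{lemma}

\begin{proof}
By symmetry, $w(Z_1)$ in \eqref{eq:tilt} may be replaced by $\frac1t\sum_iw(Z_i)$, which has mean $1$ and variance $v/t$. The Cauchy--Schwarz inequality gives \eqref{eq:tilt}.

On the support of $P$, let $h(z,z')=w(z)\mathbf 1\{z=z'\}/P(z)$. Integrating over $Z_{t+1}$ and then using symmetry gives
\[
\E[w(Z_1)\Psi(Z^t,Z_1)]=\E[h(Z_1,Z_{t+1})\Psi(Z^{t+1})]=\E[U\Psi(Z^{t+1})],
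\qquad U=\binom{t+1}2^{-1}\sum_{i<j}h(Z_i,Z_j).
\]
We have $\E[h(Z_1,Z_2)\mid Z_1]=w(Z_1)$ and $\E h(Z_1,Z_2)^2\le\sum_zw(z)^2$. Thus $\E U=1$, two terms sharing one index have covariance $v$, and terms with disjoint indices are independent. Counting pairs of terms yields
\[
\Var(U)=\frac{4(t-1)v+2\Var(h(Z_1,Z_2))}{t(t+1)} .
\]
Another application of the Cauchy--Schwarz inequality gives \eqref{eq:dup}.
\end{proof}

\subsubsection{Arbitrary Distributions}

Inequality \eqref{eq:dup} with $w\equiv1$ says that a fresh example improves the Bayes risk of a bounded loss by $O(\sqrt d/n)$. We control total variation through the logarithmic loss, whose range is of order $\log d$, so a direct application would give the threshold $O(\sqrt d\log d)$.

We remove the logarithm by truncating $P$. If the truncation level is low, the loss has a small range. If it is high, the mass above that level lies on few points, and a duplicate drawn from this mass is a much better imitation of a fresh example. Choosing such a duplicate requires side information about $P$, whose value we bound by a second use of the lemma.

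\begin{proposition}[Stability on a finite domain]\label{prop:fixed}
If $\rho=\sqrt d/n\le1/2$, then $(\Delta_d,n)$ is $80\rho\log(1/\rho)$-posterior stable.
\end{proposition}

\begin{proof}
Fix a finitely supported prior and an integer $t\ge n$. Write $\kappa=\rho\log(1/\rho)$, so that $\rho\le\frac32\kappa$. The proof has five steps.

\medskip\noindent\textbf{Step 1: Truncate the distribution.}
For each $P$, define
\[
\tau_P=\min\Big\{\tau\ge\frac1{\rho^4d}:\ \sum_z(P(z)-\tau)_+\le\rho\Big\}
\qquad\text{and}\qquad K_P=\rho^4d\,\tau_P\ge1 .
\]
If $K_P=1$, let $w_P\equiv1$. If $K_P>1$, then $\sum_z(P(z)-\tau_P)_+=\rho$ by continuity, and in particular $\tau_P<1$. In this case let
\[
w_P(z)=\frac1\rho\Big(1-\frac{\tau_P}{P(z)}\Big)_+ ,
\]
with $w_P(z)=0$ when $P(z)=0$. In both cases $\sum_zP(z)w_P(z)=1$ and $0\le\rho w_P\le1$. Writing $v_P$ for the variance of $w_P$ under $P$, we claim that
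\begin{equation}\label{eq:weights}
\frac{v_P}t\le\frac{\rho^2}{\sqrt{K_P}}
\qquad\text{and}\qquad
\frac1{t^2}\sum_zw_P(z)^2\le\frac{\rho^2}{\sqrt{K_P}} .
\end{equation}
This is immediate when $K_P=1$. Otherwise $v_P/t\le1/(\rho n)=d^{-1/2}$, and the first bound follows from $K_P\le\rho^4d$. Since $w_P$ vanishes unless $P(z)>\tau_P$, we also have
\[
\sum_zw_P(z)^2\le\frac1{\rho\tau_P}\sum_zP(z)w_P(z)=\frac{\rho^3d}{K_P},
\]
which gives the second bound.

Given $P$, draw an additional independent example $Z_0\sim P$ and a bit $V$ with
\[
\Prob(V=1\mid P,Z_0)=(1-\tau_P/P(Z_0))_+ .
\]
Let $Y=Z_0$ if $V=0$, and let $Y$ be an independent uniform point of $\cZ$ if $V=1$. The conditional law $\tP$ of $Y$ given $P$ satisfies
\begin{equation}\label{eq:trunc}
\TV(\tP,P)\le\Prob(V=1\mid P)\le\rho
\qquad\text{and}\qquad \max_z\tP(z)\le\tau_P+\rho/d\le2\tau_P .
\end{equation}
Our aim is to bound $H(Y\mid Z^t)-H(Y\mid Z^{t+1})$.

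\medskip\noindent\textbf{Step 2: Replace the fresh example by a duplicate.}
For a tuple $\bz$ of any length $s$ and of positive probability, let
\[
q_{\bz}(y)=\Prob(Y=y\mid Z^s=\bz),\qquad
\bar q_{\bz}=(1-\rho)q_{\bz}+\rho/d,\qquad
\Phi_P(\bz)=\KL(\tP\,\|\,\bar q_{\bz}).
\]
The function $\Phi_P$ is symmetric, and $-\log\bar q_{\bz}\le-\log q_{\bz}+2\rho$. By \eqref{eq:trunc}, we have $0\le\Phi_P\le\log(2K_P/\rho^5)$. Since $K^{-1/4}\log K\le4/e$ for all $K\ge1$,
\begin{equation}\label{eq:range}
\rho K_P^{-1/4}\max_{\bz}\Phi_P(\bz)\le\rho\big(6\log(1/\rho)+4/e\big)\le9\kappa .
\end{equation}

Using fresh randomness, draw a bit $B$ with $\Prob(B=1\mid P,Z_1)=\rho w_P(Z_1)$, and write $\E^*=\E[\,\cdot\mid B=1]$. As $\Prob(B=1\mid P)=\rho$, this conditioning reweights the other variables by $w_P(Z_1)$ and leaves the law of $P$ unchanged. Let
\[
q^*_{Z^t}(y)=\Prob(Y=y\mid Z^t,B=1).
\]

Given $P$, the expectation of $-\log\bar q_{\bz}(Y)$ is $\Phi_P(\bz)+H(\tP)$. We apply Lemma~\ref{lem:dup} to $\Phi_P$ and $w_P$ conditionally on $P$. By \eqref{eq:weights} and \eqref{eq:range}, the error in \eqref{eq:tilt} is at most $9\kappa$, and the error in \eqref{eq:dup} is at most $9\sqrt6\,\kappa\le27\kappa$. A conditional law minimizes the expected logarithmic loss, so
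\begin{align*}
H(Y\mid Z^t)&\le\E[-\log\bar q_{Z^t}(Y)]\le\E^*[-\log q_{Z^t}(Y)]+9\kappa+2\rho,\\
\E^*[-\log q^*_{Z^t}(Y)]&\le\E^*[-\log\bar q_{(Z^t,Z_1)}(Y)]\le H(Y\mid Z^{t+1})+27\kappa+2\rho .
\end{align*}
For a discrete variable $W$, define the conditional relative entropy
\[
D(W)=\E^*\Big[\log\frac{\Prob(W\mid Z^t,B=1)}{\Prob(W\mid Z^t)}\Big],
\]
where the probability mass functions are evaluated at the realized value of $W$. Adding the two preceding bounds gives
\begin{equation}\label{eq:step2}
H(Y\mid Z^t)-H(Y\mid Z^{t+1})\le D(Y)+36\kappa+4\rho .
\end{equation}

\medskip\noindent\textbf{Step 3: Bound $D(Y)$ by a mutual information.}
The variable $Y$ is obtained from $(Z_0,V)$ through a fixed channel. Data processing and the chain rule give
\[
D(Y)\le D(Z_0,V)\le D(Z_0)+\E^*[-\log\Prob(V\mid Z_0,Z^t)],
\]
where we dropped the nonpositive term $\E^*\log\Prob(V\mid Z_0,Z^t,B=1)$. The function
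\[
\Psi_P(Z^t)=\E\big[-\log\Prob(V\mid Z_0,Z^t)\bigm| P,Z^t\big]
\]
is symmetric. Its mean is at most $H(V)\le2\kappa$, since $\Prob(V=1)\le\rho\le1/2$. Its second moment is at most $2$, by Jensen's inequality and the bound $x\log^2x\le1$ on $[0,1]$. Applying \eqref{eq:tilt} given $P$, using \eqref{eq:weights}, and averaging over $P$ yields $\E^*\Psi_P(Z^t)\le2\kappa+2\rho$.

Moreover, $I(Z_0;B\mid Z^t)$ is the sum of $\rho D(Z_0)$ and a nonnegative contribution from the event $B=0$. Therefore
\begin{equation}\label{eq:step3}
D(Y)\le\frac1\rho I(Z_0;B\mid Z^t)+2\kappa+2\rho .
\end{equation}

\medskip\noindent\textbf{Step 4: Bound the mutual information.}
We have $I(Z_0;B\mid Z^t)=H(B\mid Z^t)-H(B\mid Z^{t+1})$, so we must bound the value of a fresh example for predicting one bit. For $\bz\in\cZ^{t+1}$ and $i\le t+1$, define
\[
b_i=\rho w_P(z_i),\qquad
\beta_i=\E[\rho w_P(z_i)\mid Z^{t+1}=\bz],\qquad
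\bar\beta_i=(1-2\rho^2)\beta_i+\rho^2,
\]
and consider the symmetric function
\[
\Gamma_P(\bz)=\frac1{t+1}\sum_{i=1}^{t+1}\big[-b_i\log\bar\beta_i-(1-b_i)\log(1-\bar\beta_i)\big].
\]
At $\bz=Z^{t+1}$, replacing $\beta_i$ by $\bar\beta_i$ increases the loss by at most $-\log(1-2\rho^2)\le4\rho^2$. At $\bz=(Z^t,Z_1)$, each summand is the logarithmic loss of a prediction computed from $Z^t$, for a bit with success probability $\rho w_P(Z_j)$ and some $j\le t$. By exchangeability, these two observations give
\begin{equation}\label{eq:gamma}
\E\Gamma_P(Z^{t+1})\le H(B\mid Z^{t+1})+4\rho^2
\qquad\text{and}\qquad
\E\Gamma_P(Z^t,Z_1)\ge H(B\mid Z^t).
\end{equation}

Since $\bar\beta_i\in[\rho^2,1-\rho^2]$, we have $-\log\bar\beta_i\le2\log(1/\rho)$. Convexity also gives $-\log(1-\bar\beta_i)\le3\bar\beta_i\log(1/\rho)$. Let $\bar b$ be the average of the $b_i$ at $\bz=Z^{t+1}$. Then
\[
0\le\Gamma_P(Z^{t+1})\le3\log(1/\rho)\big(\bar b+\E[\bar b\mid Z^{t+1}]+\rho^2\big).
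\]
By \eqref{eq:weights}, $\E[\bar b^2\mid P]=\rho^2(1+v_P/(t+1))\le2\rho^2$. Hence $\|\Gamma_P(Z^{t+1})\|_2\le3(2\sqrt2+\frac12)\kappa\le10\kappa$. We apply \eqref{eq:dup} with $w\equiv1$ given $P$, average over $P$, and use \eqref{eq:gamma} to obtain
\begin{equation}\label{eq:step4}
I(Z_0;B\mid Z^t)\le4\rho^2+15\rho\kappa .
\end{equation}

\medskip\noindent\textbf{Step 5: Sum the increments.}
Inequalities \eqref{eq:step2}, \eqref{eq:step3} and \eqref{eq:step4} show that, for every $t\ge n$,
\[
H(Y\mid Z^t)-H(Y\mid Z^{t+1})\le53\kappa+10\rho\le70\kappa .
\]
The definition of $Y$ does not depend on $t$. Pinsker's inequality therefore gives
\[
\E\big[\TV(q_{Z^{n+k}},q_{Z^n})^2\big]\le\tfrac12\big(H(Y\mid Z^n)-H(Y\mid Z^{n+k})\big)\le35k\kappa .
\]
Finally, $q_{Z^t}=\E[\tP\mid Z^t]$ is within total variation distance $\rho$ of $\hP_t$ by \eqref{eq:trunc}. Thus $\E[\TV(\hP_{n+k},\hP_n)^2]\le70k\kappa+8\rho^2\le80k\kappa$.
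\end{proof}

Inserting this proposition into Theorem~\ref{thm:framework} gives our main upper bound.

\begin{theorem}\label{thm:fixed}
If $\rho=\sqrt d/n\le1/2$, then for every $\epsilon\in(0,1]$,
\[
\cE(\Delta_d,n)\le18\sqrt{\rho\log(1/\rho)}
\qquad\text{and}\qquad
\cE_\epsilon(\Delta_d,n)\le\frac{3200\,\rho\log^2(1/\rho)}{\epsilon^4}.
\]
\end{theorem}

\begin{proof}
Let $\gamma=80\rho\log(1/\rho)$. If $\gamma>1$, both right sides exceed $1$. Otherwise apply Theorem~\ref{thm:framework}, noting that $\gamma\ge e\rho$ implies $\log(e/\gamma)\le\log(1/\rho)$.
\end{proof}

\begin{remark}
The duplicate is never used to test $A(S)$, which may have memorized it. It is passed only to Bayesian predictors, and Lemma~\ref{lem:dup} applies because these are symmetric. This is why no property of $A$ enters the proof.
\end{remark}

\subsubsection{Large Samples and Noisy Labels}

The same framework improves on uniform convergence when $n\ge d$. It also removes the dependence on the domain when the input distribution is known and the labels are noisy. Appendix~\ref{app:further} proves both statements.

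\begin{theorem}\label{thm:further}
The following bounds hold.
\begin{enumerate}
\item[(a)] If $n\ge d$, then $\cE(\Delta_d,n)\le Cd^{3/4}/n$.
\item[(b)] Let $\cZ=\mathcal X\times\{0,1\}$, let $\mu$ be a distribution on $\mathcal X$, and let $\nu\in(0,1/2]$. If every $P\in\cP$ has input marginal $\mu$ and satisfies $\nu\le P(1\mid x)\le1-\nu$ on the support of $\mu$, then $\cE(\cP,n)\le2(\nu n)^{-1/4}$.
\end{enumerate}
\end{theorem}

\subsection{Lower Bound}

We use random codes for which the sample leaves exactly two candidates, in the spirit of \citet{elder2016} and \citet{gastpar2024b}. For use in Section~\ref{sec:random}, we allow several codes with different decoding thresholds, as in priority encoding \citep{albanese1996}.

\begin{lemma}\label{lem:code}
Let $D\ge2$, let $\cM\subseteq\{1,\dots,\lfloor D/2\rfloor\}$ be nonempty, and suppose that $d\ge D2^{|\cM|}$. Let $T$ be the number of distinct values among $N$ independent uniform draws from $[D]=\{1,\dots,D\}$. Then
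\[
\cE_{1/8}(\Delta_d,N)\ge\frac{\Prob(T\in\cM)}{4e}.
\]
\end{lemma}

\begin{proof}
For each $m\in\cM$, draw a codebook of $2^m$ independent uniform words $c_{m,j}\in\{0,1\}^D$, together with a uniform index $J_m$. All these choices are independent. Let $P$ be the law of
\[
\big(X,(c_{m,J_m}(X))_{m\in\cM}\big)\in[D]\times\{0,1\}^{\cM},
\]
where $X$ is uniform on $[D]$. A model is a pair $(m,c)$, and its loss on $(x,y)$ is $\mathbf 1\{c(x)\ne y_m\}$. If the sample contains $T\in\cM$ distinct inputs, the algorithm returns $T$ and the first word of codebook $T$ that is consistent with the sample. Otherwise it returns a fixed model.

Let $G$ be the event that $T\in\cM$, exactly two indices of codebook $T$ are consistent, and their words differ in at least $D/4$ positions. Condition on the inputs, with $T=m\in\cM$. Each incorrect index is consistent independently with probability $2^{-m}$, so exactly one is consistent with probability $(1-2^{-m})^{2^m-1}\ge1/e$. Its word then differs from the true word in $\mathrm{Bin}(D-m,1/2)$ positions. This number is at least $(D-m)/2\ge D/4$ with probability at least $1/2$. Hence $\Prob(G)\ge\Prob(T\in\cM)/(2e)$, and we fix codebooks for which this inequality still holds.

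The event $G$ is now determined by $S$. On $G$, the posterior of $J_T$ is uniform on the two consistent indices. The risk of the returned model is $0$ under one index and at least $1/4$ under the other. Every estimator therefore errs by at least $1/8$ with conditional probability at least $1/2$. The worst case over $P$ is at least the average over the indices.
\end{proof}

\begin{theorem}\label{thm:lower}
If $1\le n\le d/6$ and $\rho=\sqrt d/n$, then
\[
64\,\cE(\Delta_d,n)\ge\cE_{1/8}(\Delta_d,n)\ge\frac{\min\{1,\rho\}}{120}.
\]
\end{theorem}

\begin{proof}
The first inequality is Markov's inequality. For the second, take $D=\lfloor d/2\rfloor\ge d/3$, so that $1\le T\le n\le D/2$. Resampling one input changes $T$ by at most $1$. It changes $T$ only if the old or the new value equals another input, which has probability at most $2n/D$. The Efron--Stein inequality gives $\Var(T)\le n^2/D\le3/\rho^2$.

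By Chebyshev's inequality, $T$ lies with probability at least $3/4$ in a set of at most $1+7/\rho$ integers. Some $m$ thus satisfies $\Prob(T=m)\ge\frac3{32}\min\{1,\rho\}$. Apply Lemma~\ref{lem:code} with $\cM=\{m\}$.
\end{proof}

Theorems~\ref{thm:fixed} and~\ref{thm:lower} together locate the threshold.

\begin{corollary}\label{cor:fixed}
Fix $\epsilon\in(0,1/8]$ and $\delta\in(0,1/120)$. The least $n_0$ such that $\cE_\epsilon(\Delta_d,n)\le\delta$ for all $n\ge n_0$ is $\Theta(\sqrt d)$. Moreover, for $2\sqrt d\le n\le d/6$,
\[
\frac{\sqrt d}{120\,n}\le\cE_\epsilon(\Delta_d,n)\le\frac{3200}{\epsilon^4}\cdot\frac{\sqrt d}n\log^2\frac n{\sqrt d}.
\]
\end{corollary}

\begin{remark}
The class of all binary classifiers on $D$ inputs has VC dimension $D$ and $d=2D$ possible examples. By Theorem~\ref{thm:fixed}, the condition $n\le\sqrt D/10$ in the impossibility theorem of \citet{gastpar2024b} can therefore be relaxed by at most a constant factor.
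\end{remark}

\section{Risk Estimation for Random Sample Size}\label{sec:random}

The hard instance of Theorem~\ref{thm:lower} is tuned to the exact value of $n$. This section shows that fluctuations of order $\sqrt n$ in the sample size lower the threshold exponentially. The algorithm still trains on all $N$ examples, and the estimator receives no others.

\subsection{Posterior Stability for Random Sample Size}

For random $N$, the argument of the pinning lemma \citep{montanari2008,raghavendra2012} gives posterior stability directly.

\begin{proposition}\label{prop:random}
Let $\alpha=\max_s\Prob(N=s)$. Then $(\Delta_d,N)$ is $\frac\alpha2\log d$-posterior stable. If $\cZ=\mathcal X\times\{0,1\}$ and all members of $\cP$ have the same input marginal, then $(\cP,N)$ is $\frac\alpha2\log2$-posterior stable.
\end{proposition}

\begin{proof}
Fix a prior. By exchangeability, the entropies $h_s=H(Z_{s+1}\mid Z^s)$ decrease to a limit $h_\infty\ge0$, and $\E\KL(\hP_{s+k}\|\hP_s)=h_s-h_{s+k}$. Pinsker's inequality gives
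\[
\E\big[\TV(\hP_{N+k},\hP_N)^2\big]\le\frac\alpha2\sum_{s\ge0}(h_s-h_{s+k})\le\frac{k\alpha}2(h_0-h_\infty).
\]
In general $h_0\le\log d$. With a common input marginal $\mu$, the next input is independent of the past, so every $h_s$ lies between $H(\mu)$ and $H(\mu)+\log2$.
\end{proof}

\subsection{Application to Poisson Sampling}

\begin{theorem}\label{thm:poisson}
Let $n$ be a positive integer and let $N$ be Poisson with mean $n$. Then
\[
\cE(\Delta_d,N)\le n^{-1/4}\sqrt{\log d}.
\]
Conversely, if $n\le(\log d)^2/64$, then $\cE_{1/8}(\Delta_d,N)\ge1/40$.
\end{theorem}

\begin{proof}
Stirling's formula gives $\alpha=e^{-n}n^n/n!\le1/(2\sqrt n)$. By Proposition~\ref{prop:random}, we may take $\gamma=\log d/(4\sqrt n)$. The upper bound follows from Theorem~\ref{thm:framework} if $\gamma\le1$, and it is trivial otherwise.

For the lower bound, take $D=8n^2$ and $\cM=\{m\ge1:|m-n|\le2\sqrt n\}$. Then $\max\cM\le3n\le D/2$ and $|\cM|\le4\sqrt n+1$, so
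\[
\log\big(D2^{|\cM|}\big)\le(1+\sqrt n)\log16+2\log n\le8\sqrt n\le\log d .
\]
The inputs contain a repetition with probability at most $\E\binom N2/D=1/16$. Also $\Prob(N=0)\le1/e$ and $\Prob(|N-n|>2\sqrt n)\le1/4$. Thus $\Prob(T\in\cM)\ge0.3$, and Lemma~\ref{lem:code} applies.
\end{proof}

\begin{corollary}
Fix $\epsilon\in(0,1/8]$ and $\delta\in(0,1/40)$. The least $n_0$ such that $\cE_\epsilon(\Delta_d,\mathrm{Poisson}(n))\le\delta$ for all integers $n\ge n_0$ is $\Theta(\log^2d)$.
\end{corollary}

\begin{remark}
For binary classification with a known input distribution, the second part of Proposition~\ref{prop:random} gives mean squared error at most $n^{-1/4}$ under Poisson sampling, however large the finite domain is. The instance in Theorem~\ref{thm:lower} is of this type, so its hardness depends on the sample size being fixed.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

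We have determined how many samples are needed before every learning algorithm on a domain of size $d$ has a tight generalization bound. The answer is $\Theta(\sqrt d)$ for a fixed sample size and $\Theta(\log^2d)$ for a Poisson sample size. Both upper bounds follow from the stability of posterior means and require nothing of the algorithm.

Two questions remain open. First, we have not determined the optimal dependence on the accuracy: for $2\sqrt d\le n\le d/6$, our bounds place the mean squared error between orders $\rho$ and $\sqrt{\rho\log(1/\rho)}$. Second, our estimator solves a convex problem that involves the output of the algorithm on every possible sample. It would be useful to know which unstable algorithms admit an efficient estimator.

\appendix

\section{Proof of Theorem~\ref{thm:further}}\label{app:further}

In both parts we establish posterior stability and use $\cE\le2\sqrt\gamma$, which holds trivially when $\gamma>1$. Fix a finitely supported prior.

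\subsection{Large Samples}

Let $m=\lfloor n/2\rfloor$, and let $M_z$ be the number of occurrences of $z$ in $Z^m$. Define the distribution $r(z)=(M_z+1)/(m+d)$ and the norm $|g|_r^2=\sum_zg(z)^2/r(z)$. We first show that, for every $P$,
\begin{equation}\label{eq:chi}
\big\|\,|P-r|_r^2\,\big\|_2\le Cd/n .
\end{equation}
Fix $z$, and write $p=P(z)$, $\lambda=mp$ and $M=M_z$. Bernstein's inequality gives $\|M-\lambda\|_8^2\le C(1+\lambda)$. For $p>0$, shifting the index in the binomial sum gives
\[
\E(M+1)^{-4}\le24\,\E\frac1{(M+1)(M+2)(M+3)(M+4)}\le\frac{24}{\lambda^4}.
\]
Hence $\|(M+1)^{-1}\|_4\le C/(1+\lambda)$ for all $p$. By H\"older's inequality,
\[
\Big\|\frac{(p-r(z))^2}{r(z)}\Big\|_2
=\Big\|\frac{(\lambda-M+dp-1)^2}{(m+d)(M+1)}\Big\|_2
\le\frac Cm\cdot\frac{1+\lambda+d^2p^2}{1+\lambda}
\le\frac Cm\Big(1+\frac{d^2p}m\Big).
\]
Summing over $z$ and using $d\le n\le3m$ proves \eqref{eq:chi}.

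For $t\ge n$, let $R_t=\E|P-\hP_t|_r^2$. Since $r$ is a function of $Z^t$,
\[
|P-\hP_t|_r\le|P-r|_r+\E\big[|P-r|_r\bigm|Z^t\big],
\]
so \eqref{eq:chi} and Jensen's inequality give $\||P-\hP_t|_r^2\|_2\le Cd/n$. The posterior mean $\hP_t$ minimizes the expected squared $|\cdot|_r$-distance to $P$ among functions of $Z^t$. One competitor is the function $\hP_{t+1}$ evaluated at the tuple $(Z^t,Z_{m+1})$. Conditioning on $(P,Z^m)$ and applying \eqref{eq:dup} with $w\equiv1$ to the remaining $t-m\ge n/2$ examples, we obtain
\[
R_t\le R_{t+1}+\frac{\sqrt{2d}}{t-m}\cdot\frac{Cd}n\le R_{t+1}+\frac{Cd^{3/2}}{n^2}.
\]
The Cauchy--Schwarz inequality gives $\sum_z|g(z)|\le|g|_r$. By orthogonality,
\[
\E\big[\TV(\hP_{n+k},\hP_n)^2\big]\le\E|\hP_{n+k}-\hP_n|_r^2=R_n-R_{n+k}\le\frac{Ckd^{3/2}}{n^2}.
\]
Thus $\gamma=Cd^{3/2}/n^2$, which proves part (a).

\subsection{Noisy Labels}

All posterior means have input marginal $\mu$. Define the symmetric loss
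\[
\Phi_P(Z^t)=\sum_x\mu(x)\big(P(1\mid x)-\hP_t(1\mid x)\big)^2\in[0,1]
\]
and let $R_t=\E\Phi_P(Z^t)$. Let $Z^\circ$ consist of an input drawn from $\mu$ and a uniform label, independently of everything else. Its law has density $w(x,y)=1/(2P(y\mid x))\le1/(2\nu)$ with respect to $P$, so the variance of $w$ is at most $1/(2\nu)$. Since $Z^\circ$ carries no information about $P$, the optimality of $\hP_t$ and \eqref{eq:tilt} give, for $t\ge n$,
\[
R_t\le\E\Phi_P(Z^\circ,Z^t)=\E[w(Z_1)\Phi_P(Z^{t+1})]\le R_{t+1}+(2\nu n)^{-1/2}.
\]
By the Cauchy--Schwarz inequality and orthogonality,
\[
\E\big[\TV(\hP_{n+k},\hP_n)^2\big]\le R_n-R_{n+k}\le k(2\nu n)^{-1/2}.
\]
Thus $\gamma=(2\nu n)^{-1/2}$, which proves part (b).

\end{document}
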